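# The Price of Strictness in Multi-Armed Bandits with Fairness Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Does it cost more to guarantee a teammate a share of the work in every run than to guarantee it on average? Claure et al. gave a bandit algorithm for each guarantee, with the same worst-case regret bound. We show that the optimal regrets differ. Suppose that each of $K$ arms is owed a fraction $v$ of $T$ rounds, and let $\lambda=1-Kv$. For $T\ge 10^4K/\lambda^2$, the minimax regret under fairness in expectation is
$$\Theta\left(\lambda\sqrt{\frac{KT}{\ln(e+v/\lambda)}}\right),$$
with absolute constants. As $v$ approaches the equal share $1/K$, this falls below the known lower bound for algorithms that respect the floor after every history. For every $K\ge2$, strict fairness is worse by a factor of order at least $\sqrt{\ln(e/\lambda)}$. The optimal algorithm is classical, but its expected allocation follows the polynomials of a quantum search.

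**Keywords:** Fairness; Multi-Armed Bandits; Minimax Regret; Polynomial Approximation

## 1 Introduction

A robot that hands out jobs to several workers may promise each of them a minimum share. Suppose that two workers are each promised 49% of the jobs, and the remaining 2% should go to whoever is more skilled. The promise can hold in every shift, or on average over shifts. Which version lets the robot use the 2% better?

Claure, Chen, Modi, Jung and Nikolaidis [1] study both versions and bound the regret of each by $O(\sqrt{KT\ln T}+K\ln T)$. If skills were known, the two promises would allow the same expected allocations, up to rounding. One might therefore expect them to be equally hard when skills must be learned.

We show that they are not. A strictly fair robot can correct its allocation only within the unreserved 2%. A robot that is fair on average can make much larger corrections, of either sign, provided they cancel in expectation on every instance. Large signed corrections give unbiased estimates of sharp functions of the unknown skills. The expected allocation can then respond to differences that are too small to detect in a single run.

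Our main result determines the value of this freedom for every number of arms and every floor (Theorems 2 and 3). For comparison, we also derive the rate for strict fairness (Theorems 1 and 4).

## 2 Background

### 2.1 Fairness in Resource Distribution

Arm $i\in[K]$, where $K\ge2$, gives independent rewards from a fixed distribution on $[0,1]$ with mean $\mu(i)$. Let $\mu^*=\max_i\mu(i)$ and $\Delta_i=\mu^*-\mu(i)$. The arm pulled in round $t$ is $i_t$, and $n_t(i)$ counts the pulls of $i$ through round $t$. Fix $0\le v<1/K$.

**Definition 1.** Each condition below is required on every instance, for all $i$ and all $t\le T$. An algorithm is

- *strictly fair* if $n_t(i)\ge\lfloor vt\rfloor$ almost surely;
- *conditionally fair* if $\mathbb P(i_t=i\mid\text{past arms and rewards})\ge v$;
- *fair in expectation* if $\mathbb E\,n_t(i)\ge vt$.

The first algorithm of [1] enforces the strict condition through a schedule. The second obtains fairness in expectation by being conditionally fair. We use the regret of the second,
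$$Reg_T=\sum_i\Delta_i\big(\mathbb E\,n_T(i)-vT\big),$$
which differs by $O(K)$ from that of the first. Throughout,
$$\lambda=1-Kv,\qquad L=\ln(e+v/\lambda),\qquad H=1+\ln\min\{K,1/\lambda\}.$$
The letters $c,C$ denote positive absolute constants.

### 2.2 Stochastic Multi-Armed Bandits

Without constraints, the MOSS algorithm has regret at most $C\sqrt{KT}$ for rewards in $[0,1]$ [2]. Li et al. [3] impose floors on long-run expected rates, and Russo and Vannella [4] impose them on expected counts in best-arm identification. Patil et al. [5] obtain strict fairness with regret $O(\sqrt{T\ln T})$ for fixed $K$.

The closest bounds that track $\lambda$ are due to Eldowa et al. [6, 7], whose "$\epsilon$-uniform" policies describe conditional fairness. They prove a lower bound $\Omega(\lambda\sqrt{KT})$, and an upper bound $O(\lambda\sqrt{KT\ln K}+\ln K)$ that also covers adversarial rewards. We know of no earlier minimax rate for fairness in expectation, and no separation from strict fairness.

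Several of our tools come from elsewhere.

- Unbiased estimates of approximating polynomials give logarithmic gains in sample size in entropy estimation [8, 9].
- Knockout tournaments with growing sample sizes go back to [10, 11].
- Recursion (3) below is the bounded-error quantum search of Høyer, Mosca and de Wolf [12], written in terms of probabilities. Quantum search was applied to best-arm identification in [13].
- Signed weights are a standard way to emulate quantum probabilities [14]. Trade-offs between degree and weight for the OR function appear in [15].
- Our main lower bound follows the symmetrization strategy of Nisan and Szegedy [16].

The new work lies in controlling signed weights while every pull stays fair, and in a matching lower bound for adaptive algorithms.

## 3 Algorithm

All proofs are in the Appendix.

### 3.1 Strict-rate-constrained Algorithm

> **Algorithm 1.**
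> 1. Reserve round $t$ if $\lceil Kvt\rceil>\lceil Kv(t-1)\rceil$. In reserved rounds, cycle through the arms. The other rounds are *free*.
> 2. If $\lambda\ge1/2$, run MOSS in the free rounds.
> 3. Otherwise let $t_k=2^{k+1}K$, and use the free rounds up to $t_0$ arbitrarily. At time $t_k$, list the $\lceil\lambda K\rceil$ arms with the highest averages over their first $2^k$ reserved pulls. Run a fresh copy of MOSS on this list in the free rounds of $(t_k,2t_k]$.

**Theorem 1.** *Algorithm 1 is strictly fair, and $Reg_T\le C(\lambda\sqrt{KTH}+K)$.*

### 3.2 Expected-rate-constrained Algorithm

The idea is simplest with two arms. A bounded polynomial of degree $d$ in $\mu(1)-\mu(2)$ can resolve a gap of order $1/d$. From $N$ samples it has an unbiased estimate of size $e^{O(d^2/N)}$. We can add $\lambda$ times this estimate to a pulling probability as long as $d^2/N\lesssim\ln(1/\lambda)$. The resolution becomes $1/\sqrt{N\ln(1/\lambda)}$.

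For many arms we use the following experiment. Write $u$ for the uniform distribution on arms and $\mathbf e_i$ for the point mass at $i$.

**Proposition 1.** *There is an absolute integer constant $C_1$ with the following property. For every power of two $B\ge1$ and integer $N\ge KB$, an experiment with $C_1N$ pulls outputs a fixed number $m\le C_1B$ of arms $I_1,\dots,I_m$, with real weights $w_1,\dots,w_m$, such that on every instance:*

1. *each pulled arm and each $I_\ell$ has marginal distribution $u$;*
2. *$\sum_\ell|w_\ell|\le Ke^{C_1B}$;*
3. *$f=\mathbb E\sum_\ell w_\ell\mathbf e_{I_\ell}$ is a probability vector, and $\sum_if(i)\Delta_i\le C_1\sqrt{K/(NB)}$.*

> **Algorithm 2.**
> 1. Let $B\ge1$ be the largest power of two with $4C_1Be^{C_1B}\le1/(K\lambda)$. If there is none, flip one coin: with probability $\lambda$ run MOSS throughout, and otherwise pull uniformly throughout.
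> 2. If $B$ exists, set $q=u$. Epoch $k=0,1,\dots$ consists of $C_1N_k$ pairs of rounds, where $N_k=2^kKB$.
> 3. In each pair, in uniformly random order, make the next pull of a fresh experiment with parameters $(N_k,B)$, and make one pull from $q$.
> 4. At the end of the epoch, set
> $$q=\sum_\ell\Big(\frac1{2m}+2\lambda w_\ell\Big)\mathbf e_{I_\ell}+\Big(\frac12-2\lambda\sum_\ell w_\ell\Big)u.$$

**Theorem 2.** *Algorithm 2 satisfies $\mathbb P(i_t=i)\ge v$ for all $t$ and $i$, so it is fair in expectation. Its regret satisfies*
$$Reg_T\le C\lambda\big(\sqrt{KT/L}+KL\big).$$

## 4 Evaluation

We evaluate the algorithms against lower bounds. For strict fairness and fairness in expectation, these bounds assume the constraint only at the final round.

**Theorem 3.** *Let $T\ge\max\{K,36L\}$. Suppose that $\mathbb E\,n_T(i)\ge vT$ for all arms on all Bernoulli instances. Then some Bernoulli instance has $Reg_T\ge c\lambda\sqrt{KT/L}$.*

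**Theorem 4.** *Let $T\ge10^4K/\lambda$. Suppose that an algorithm is conditionally fair, or that it always has $n_T(i)\ge\lfloor vT\rfloor$ for all $i$. Then some Bernoulli instance has $Reg_T\ge c\lambda\sqrt{KTH}$.*

For $T\ge10^4K/\lambda^2$, the additive terms in Theorems 1 and 2 are absorbed, and we obtain the following rates.

| Requirement | Minimax regret |
|---|---|
| Strict fairness | $\Theta(\lambda\sqrt{KTH})$ |
| Fairness in expectation | $\Theta(\lambda\sqrt{KT/L})$ |

The price of strictness is therefore $\Theta(\sqrt{HL})$. Both $H$ and $L$ lie in $[1,2\ln(e/\lambda)]$, and $H+L\ge\ln(e/\lambda)$. So the price lies between $c\sqrt{\ln(e/\lambda)}$ and $C\ln(e/\lambda)$. The first order is attained at $K=2$ and the second at $\lambda=K^{-2}$.

## 5 Discussion

It makes no difference to the rate whether a floor is checked after every round or only at the end. What matters is whether different runs may compensate for one another. Conditional fairness rules this out. By Theorem 4, no algorithm that keeps probability $v$ on every arm after every history is optimal for fairness in expectation as $\lambda\to0$.

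The gain does not require starving a worker in any run. Fix an integer $k\le1/\lambda$. In each block of $k$ rounds, give one uniformly chosen round to Algorithm 2, run with $k\lambda$ in place of $\lambda$. In the other rounds, cycle through the arms from a uniform starting arm. By (4) below, each round still has marginal $u+\lambda(f-u)$. For fixed $k$ the regret keeps its order, and every arm surely receives at least $(1-1/k)t/K-2$ of the first $t$ pulls.

### 5.1 Limitations

The constants are large and the gains are logarithmic, so the results do not speak to a 30-round task like that of [1]. We make no claim about how people would perceive Algorithm 2. We treat one common floor, and we do not determine the rates for short horizons.

## 6 Conclusion

Strict fairness and fairness in expectation are interchangeable when skills are known, but they have different learning rates. Relative to $\lambda\sqrt{KT}$, strictness multiplies the minimax regret by $\sqrt H$, while fairness in expectation divides it by $\sqrt L$.

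## Appendix

### A.1 Notations

Write $x_+=\max\{x,0\}$. The *norm* of a signed measure is its total absolute mass. For a measure or linear functional $\pi$, we write $\pi(\Lambda)$ for its value on the function $\Lambda$.

### A.2 Auxiliary Theorems and Lemmas

For $X\in[0,1]^n$, let $S_k(X)$ be the $k$-th elementary symmetric polynomial. For a polynomial $P$ of degree at most $n$, define $\hat P(X)$ by replacing each power $\mu^k$ with $S_k(X)/\binom nk$. If the coordinates of $X$ are independent with mean $\mu$, then $\mathbb E\hat P(X)=P(\mu)$.

**Lemma 1.** *If $\deg P\le d\le n$ and $|P|\le1$ on $[-2,2]$, then $|\hat P(X)|\le2e^{240d^2/n}$ for all $X\in[0,1]^n$.*

*Proof.* The maximum principle gives $|P(2\cos\alpha)|\le e^{d|\operatorname{Im}\alpha|}$. On $|z|\le3/2$, the derivative of $\arccos(z/2)$ has modulus below one, so $|P(z)|\le e^{d|\operatorname{Im}z|}$ there. Cauchy's estimate with radius $k/(2d)$ gives $|P^{(k)}(x)|\le(4d)^k$ for $x\in[0,1]$ and $1\le k\le d$.

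Let $\bar X$ be the average of the coordinates, and put $Z_s=X_s-\bar X$. For every number $a$, the estimate of $(\mu-a)^k$ is identically $S_k(X-a)/\binom nk$. Hence
$$\hat P(X)=\sum_{k=0}^d\frac{P^{(k)}(\bar X)\,S_k(Z)}{n(n-1)\cdots(n-k+1)}.$$
Since $\sum Z_s=0$ and $\sum Z_s^2\le n$, we have $|\prod_s(1+zZ_s)|^2\le e^{n|z|^2}$. Cauchy's estimate at $|z|^2=k/n$ gives $|S_k(Z)|\le(en/k)^{k/2}$.

The denominator is at least $(n/e)^k$. With $b=64e^3d^2/n$, the $k$-th term for $k\ge1$ is therefore at most $2^{-k}(b/k)^{k/2}\le2^{-k}e^{b/(2e)}$. Summing proves the claim. ∎

**Lemma 2 (readings).** *Let $0<\sigma\le1$ and $d=\lceil2\pi/\sigma\rceil\le8/\sigma$. For each $\mu\in[0,1]$ there is a random variable $Y$, called a $\sigma$-reading of $\mu$, with $\mathbb E(Y-\mu)^2\le\sigma^2$. From $n\ge d$ independent rewards of mean $\mu$, one can form a signed measure whose expectation is the law of $Y$ and whose norm is at most $\Gamma=2e^{240d^2/n}$.*

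*Proof.* Let $Z$ have the Fejér–Korovkin density on $[-\pi,\pi]$,
$$k_d(\psi)=\frac1{\pi(d+2)}\Big|\sum_{s=0}^d\sin\frac{(s+1)\pi}{d+2}\,e^{\mathrm is\psi}\Big|^2.$$
This is an even trigonometric polynomial of degree $d$, and $\mathbb E\cos Z=\cos\frac\pi{d+2}$. For $\mu=2\cos\alpha\in[-2,2]$, set $Y=2\cos(\alpha+Z)$. Then $\mathbb E(Y-\mu)^2\le8(1-\mathbb E\cos Z)\le\sigma^2$.

The angle $\arccos(Y/2)$ has density $p_\psi(\mu)=k_d(\psi-\alpha)+k_d(\psi+\alpha)$ on $[0,\pi]$. This is a polynomial in $\mu$ of degree at most $d$, so we use the signed density $\hat p_\psi(X)$. For any $|h|\le1$, the polynomial $\int h(\psi)p_\psi\,d\psi$ is bounded by one on $[-2,2]$. Fix $X$ and apply Lemma 1 with $h(\psi)=\operatorname{sign}\hat p_\psi(X)$ to bound the norm. ∎

A *tournament of precision $\delta\le1$* is a binary knockout among $g$ entrants, where $g$ is a power of two and arms may repeat. In a match at level $r\ge1$, each contestant receives $b_r=\lceil100(3/2)^r/\delta^2\rceil$ fresh pulls. The higher average wins, with ties broken by position.

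**Lemma 3.** *A tournament uses at most $Cg/\delta^2$ pulls, and none if $g=1$. If $D$ is the best entrant's mean minus the champion's mean, then $\mathbb ED^2\le\delta^2/4$.*

*Proof.* The number of pulls is $\sum_r2g2^{-r}b_r\le Cg/\delta^2$. Follow the path from a best entrant to the root. By Hoeffding's inequality, the loss in mean at level $r$ has second moment at most $\sup_xx^2e^{-b_rx^2}\le1/b_r$. Minkowski's inequality gives $(\mathbb ED^2)^{1/2}\le\sum_rb_r^{-1/2}\le\delta/2$. ∎

### A.3 Proof for Algorithm 1

By time $t$ there are $\lceil Kvt\rceil$ reserved rounds. Each arm gets between $\lfloor vt\rfloor$ and $\lceil vt\rceil$ of them. So the algorithm is strictly fair, and reserved rounds contribute at most $K$ to the regret. The case $\lambda\ge1/2$ follows from the MOSS bound.

Let $\lambda<1/2$, so that each arm has at least $2^k$ reserved pulls by time $t_k$. Let $S$ be the list, $s=\lceil\lambda K\rceil$ its size, and $Z_i$ the error of arm $i$'s average. If $i^*$ is a best arm, then
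$$\min_{i\in S}\Delta_i\le|Z_{i^*}|+\frac1s\sum_{i\in S}|Z_i|.$$
Jensen's inequality and Hoeffding's lemma give, for $\beta>0$,
$$\exp\Big(\beta\,\mathbb E\frac1s\sum_{i\in S}|Z_i|\Big)\le\frac{2K}s\exp\Big(\frac{\beta^2}{8\cdot2^k}\Big).$$
Since $K/s\le\min\{K,1/\lambda\}$, optimizing $\beta$ gives $\mathbb E\min_{i\in S}\Delta_i\le C\sqrt{KH/t_k}$.

The epoch has at most $2\lambda t_k$ free rounds. The regret of MOSS within $S$ is zero if $s=1$. Otherwise $s\le2\lambda K$, and that regret is at most $C\lambda\sqrt{Kt_k}$. Summing over $t_k<T$, and adding $2K$ for the initial rounds, proves Theorem 1. ∎

### A.4 Proof for Algorithm 2

We prove Proposition 1 and then deduce Theorem 2.

#### Notations

Let $B=2^J$ and $\epsilon=\sqrt{K/(NB)}\le1/B$. Let $\bar K<2K$ be the least power of two that is at least $K$. For each *scale* $j=0,\dots,J$, put
$$\delta_j=2^j\epsilon,\qquad\kappa_j=\min\{\bar K,4^{J-j}\},\qquad h_j=\lceil\log_9\kappa_j\rceil,\qquad\sigma_{j,r}=2^{j/4-r-1}\epsilon.$$
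A *scale-$j$ tournament* has precision $\delta_j$ and $\bar K/\kappa_j$ independent uniform entrants. Let $\nu_j$ be the law of its champion. A best arm enters with probability at least $1-e^{-1/\kappa_j}\ge1/(2\kappa_j)$. Lemma 3 and Markov's inequality give
$$\nu_j\{i:\Delta_i\le\delta_j\}\ge\frac1{3\kappa_j}.\tag{1}$$

The *opening tournament* has precision $\epsilon\sqrt B$ and entrants $U+1,\dots,U+\bar K$ modulo $K$, with $U$ uniform. Every arm enters, so its champion $I$ satisfies
$$\mathbb E\Delta_I^2\le B\epsilon^2/4.\tag{2}$$

#### Main Proof

Steps 1 and 2 define $f$ through an ideal procedure that knows the means. Steps 3 to 5 estimate $f$ from fair pulls.

**Step 1: a search above a threshold.** Fix $j$ and $x\in\mathbb R$. Let $\phi_r(i)$ be the probability that a $\sigma_{j,r}$-reading of $\mu(i)$ is at least $x+\delta_j$. Define
$$a_0(i)=\nu_j(i)\phi_0(i),\qquad A_r=\sum_ia_r(i),\qquad a_{r+1}(i)=(3-4A_r)^2a_r(i)\,\phi_{r+1}(i).\tag{3}$$
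The identity $1-A(3-4A)^2=(1-A)(1-4A)^2$ shows inductively that $a_r$ is $\phi_r$ times a nonnegative vector of mass at most one. A *draw* from $a_r$ returns arm $i$ with probability $a_r(i)$, and nothing otherwise.

The procedure $\mathrm{Search}_j(x)$ makes $16(j+1)$ independent draws from each of $a_0,\dots,a_{h_j}$. It returns the first arm drawn, if any. We claim:

**(a)** If $\mu^*\ge x+3\delta_j$, it returns nothing with probability at most $4^{-j}$.

**(b)** Define its *error* as $(x-\mu(i))_+$ if it returns $i$, and zero otherwise. The expected error is at most $2(j+1)2^{-j/2}\epsilon$.

For (a), every arm with $\Delta_i\le\delta_j$ has $\phi_r(i)\ge1-4^{-r-1}$ by Chebyshev's inequality. If $\sum_{r\le h_j}A_r\le1/8$, then (1) gives
$$A_{h_j}\ge\frac{9^{h_j}}{3\kappa_j}\prod_{r<h_j}\Big(1-\frac43A_r\Big)^2\prod_{r\le h_j}(1-4^{-r-1})\ge\frac13\cdot\frac23\cdot\frac23>\frac18,$$
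a contradiction. So the sum exceeds $1/8$, and all draws fail with probability at most $e^{-2(j+1)}\le4^{-j}$.

For (b), if $s=x-\mu(i)>0$, then
$$s\,\phi_r(i)\le\frac{s\,\sigma_{j,r}^2}{(s+\delta_j)^2}\le\frac{\sigma_{j,r}^2}{4\delta_j}=2^{-j/2}4^{-r-2}\epsilon.$$
This bounds the expected error of one draw from $a_r$. Now sum over all draws.

**Step 2: the target distribution.** Start with the opening champion $I$ and an $\epsilon$-reading $y$ of $\mu(I)$. For $j=J,J-1,\dots,0$, repeat the following four times: call $\mathrm{Search}_j(y+\delta_j)$, and if it returns $i$, replace $(I,y)$ by $(i,y+\delta_j)$. Let $f$ be the law of the final $I$.

The quantity $G=\mu^*-y$ never increases. Call a search at scale $j$ a *miss* if it starts with $G\ge4\delta_j$ and returns nothing. By (a), each search is a miss with probability at most $4^{-j}$. Across the four searches at scale $j$,
$$(G_{\rm after}-4\delta_j)_+\le(G_{\rm before}-8\delta_j)_++\delta_j\cdot\#\text{misses}.$$
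Indeed, if the left side is positive, then every search other than a miss lowered $G$ by $\delta_j$.

These inequalities telescope because $8\delta_j=4\delta_{j+1}$. Using $(s-t)_+\le s^2/(4t)$ and (2), the initial value satisfies
$$\mathbb E(G-8\delta_J)_+\le\epsilon+\frac{B\epsilon^2/4}{32B\epsilon}\le2\epsilon.$$
So at the end, $\mathbb EG\le4\epsilon+2\epsilon+\sum_j4\cdot4^{-j}\delta_j\le14\epsilon$.

The final value of $(y-\mu(I))_+$ is at most its initial value plus the sum of all search errors. By (b), its expectation is at most $\epsilon+8\epsilon\sum_j(j+1)2^{-j/2}$. Since $\Delta_I=G+y-\mu(I)$, we conclude that
$$\sum_if(i)\Delta_i\le C\epsilon.$$

**Step 3: the samples.** The list of draws in Step 2 is fixed in advance. Only their thresholds vary. For each draw from $a_r$ at scale $j$, prepare a complete ternary tree of height $r$.

Label each leaf with the champion of a fresh scale-$j$ tournament. Give each internal node the label of its first child. To a node of height $s$, attach a $\sigma_{j,s}$-reading of its label. Also run the opening tournament, and attach an $\epsilon$-reading to its champion.

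For each attached reading, with degree $d$ as in Lemma 2, pull the corresponding arm $n=d\lceil\sqrt{N/B}\rceil$ fresh times. No pull depends on a threshold. The arms $I_1,\dots,I_m$ are the champions of all the tournaments.

The number of leaves at scale $j$ is
$$m_j=64(j+1)\sum_{r\le h_j}3^r\le C(j+1)\sqrt{\kappa_j}\le C(j+1)\min\{\sqrt K,B2^{-j}\}.$$
Thus there are at most $CB$ champions and at most $CB$ readings.

The degrees in a tree of height $r$ sum to at most $\sum_{s\le r}3^{r-s}\cdot8/\sigma_{j,s}\le48\cdot3^r2^{-j/4}/\epsilon$. Over all readings, therefore,
$$\sum d\le C\sqrt K/\epsilon=C\sqrt{NB},\qquad\sum n\le CN,\qquad\sum d^2/n\le CB.$$

The opening tournament costs at most $CK/(B\epsilon^2)=CN$ pulls. Scale-$j$ tournaments cost nothing if $\kappa_j=\bar K$. Otherwise $\sqrt{\kappa_j}=B2^{-j}$, and together they cost at most
$$\frac{Cm_j\bar K}{\kappa_j\delta_j^2}\le C(j+1)2^{-j}N.$$
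The total is at most $CN$ pulls. We pad it with uniform pulls to exactly $C_1N$.

**Step 4: an unbiased signed estimate of $f$.** Fix a tree at scale $j$ and a threshold $x$. At each node, let $\hat\phi$ be the mass that the signed measure of Lemma 2 gives to $[x+\delta_j,\infty)$. Set $W=\hat\phi$ at a leaf. At a node whose children have values $W',W'',W'''$, set
$$W=W'(3-4W'')(3-4W''')\,\hat\phi.$$
The three subtrees are independent, and the node's samples are independent of them given its label. By induction and (3), a node of height $r$ with label $I$ satisfies $\mathbb E[W\mathbf 1\{I=i\}]=a_r(i)$.

At the root, put mass $W$ on its label and mass $1-W$ on "nothing". This signed measure is an unbiased estimate of the law of the draw. Induction also gives $|W|\le\prod_{\text{nodes}}49\Gamma$, uniformly in $x$, so the norm is at most three times this product.

Each search in Step 2 is a Markov kernel on the pairs $(I,y)$. Replace the laws of its draws by these estimates, and take their product measure. The result is a random signed kernel with the correct expectation at every fixed state. Replace the initial reading by its signed estimate as well.

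The initial measure and the kernels use independent data and have uniformly bounded norms. By Fubini's theorem, their composition has expectation equal to the final law in Step 2. Its marginal $\hat f$ on arms is supported on $I_1,\dots,I_m$, satisfies $\mathbb E\hat f=f$, and has norm at most
$$\prod_{\text{readings}}147\,\Gamma\le e^{CB}.$$

**Step 5: making every pull uniform.** Flip independent fair coins $\xi_1,\dots,\xi_{\log_2\bar K}$, shared by all tournaments. At level $r$, advance the winners if $\xi_r$ is heads and the *losers* if it is tails. Everything else is unchanged.

Every entrant is uniform. The contestants and result of a level-$r$ match are independent of $\xi_r$. So the law of the advancing arm is the average of the two contestants' laws. By induction, every position in every tournament holds a uniform arm. Each pull other than padding is a pull of the arm in a predetermined position, which proves part 1 of Proposition 1.

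With probability $1/\bar K$ all coins are heads, and conditionally on this event the experiment is that of Steps 3 and 4. On this event, choose weights with $\sum_\ell w_\ell\mathbf e_{I_\ell}=\bar K\hat f$, assigning each arm's mass to its first occurrence. Otherwise set all weights to zero. Parts 2 and 3 follow, and Proposition 1 is proved. ∎

**Step 6: the regret.** Note that $v/\lambda\le1/(K\lambda)\le v/\lambda+1$.

If $B$ does not exist, then $L\le C$. The initial coin flip gives $\mathbb P(i_t=i)\ge(1-\lambda)/K=v$. The regret is $\lambda$ times that of MOSS, as required.

Otherwise, maximality of $B$ gives $cL\le B\le L$. Also
$$2\lambda\sum_\ell|w_\ell|\le2\lambda Ke^{C_1B}\le\frac1{2C_1B}\le\frac1{2m},$$
so $q$ is always a probability vector. Its mean is $u+2\lambda(f-u)$. Experimental pulls are uniform, so every round of the next epoch has
$$\mathbb P(i_t=i)=\frac1K+\lambda\Big(f(i)-\frac1K\Big)=v+\lambda f(i)\ge v.\tag{4}$$
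In epoch $0$ this holds with $f=u$, and that epoch costs at most $C\lambda KB$. By part 3 of Proposition 1, epoch $k\ge1$ costs at most $C\lambda\sqrt{KN_k/B}$. Every such epoch that starts by time $T$ has $N_k\le T$. The geometric sum proves Theorem 2. ∎

### A.5 Proof of Theorem 3

#### Notations

Arm $j$ is Bernoulli with mean $(1+\theta_j)/2$. Relative to $\theta=0$, a sequence with $a$ ones and $b$ zeros has likelihood ratio $\Lambda_{a,b}(\theta)=(1+\theta)^a(1-\theta)^b$. Put
$$\epsilon=\frac1{2000}\sqrt{\frac K{TL}},\qquad R=\frac{2000L}{\sqrt K}.$$
Then $\epsilon\le1$ and $\epsilon^2R^2=L/T\le1/36$.

#### Main Proof

**Step 1: a family of priors with a controlled complex extension.** We construct linear functionals $\pi_z$ on polynomials, for $z\in\mathbb C$, with three properties.

1. $\pi_z(\Lambda)$ is a polynomial in $z$, and $\pi_0$ is evaluation at $0$.
2. For real $|z|\le R$, $\pi_z$ is a probability measure on $[-1,1]$. If also $|z|\le1$, it gives $[\epsilon,1]$ mass at least $z^2/4$.
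3. For each complex $|z|\le R$ there is a probability measure $\tilde\pi_z$ on $[-1,1]$ such that, for all $a,b$,
$$|\pi_z(\Lambda_{a,b})|\le e^{14\epsilon^2R^2(a+b)}\,\tilde\pi_z(\Lambda_{a,b}).$$

Write $\Lambda=\Lambda_{a,b}$ and $n=a+b$.

*Case $R\le1/2$.* Put mass $1-z^2$ at $0$ and $z^2/2$ at each of $\pm\epsilon$. Properties 1 and 2 are immediate. Let $\bar\Lambda=(\Lambda(\epsilon)+\Lambda(-\epsilon))/2$. By the AM–GM inequality, $\bar\Lambda\ge(1-\epsilon^2)^{n/2}\ge1-n\epsilon^2$. Hence $|\bar\Lambda-1|\le\bar\Lambda-1+2n\epsilon^2$, and
$$|\pi_z(\Lambda)|\le1+|z|^2|\bar\Lambda-1|\le\pi_{|z|}(\Lambda)+2n\epsilon^2R^2\le(1+4n\epsilon^2R^2)\,\pi_{|z|}(\Lambda).$$
The last step uses $\pi_{|z|}(\Lambda)\ge1/2$. Take $\tilde\pi_z=\pi_{|z|}$.

*Case $R>1/2$.* Let $\pi_z(\Lambda)$ be the top-left entry of $\Lambda(\epsilon M_z)$, where
$$M_z=\begin{pmatrix}0&z\\z&1\end{pmatrix}.$$
Property 1 is immediate. For real $z$, the spectral theorem makes $\pi_z$ a mean-zero probability measure on the two points $\epsilon(1\pm\sqrt{1+4z^2})/2$. For $|z|\le R$, these lie in $[-\rho,\rho]$, where $\rho=3\epsilon R\le1/2$. The upper point is at least $\epsilon$. Its mass is $\frac12(1-(1+4z^2)^{-1/2})$, which by concavity in $z^2$ is at least $z^2/4$ for $|z|\le1$.

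For property 3, let $k=|a-b|$ and $s=\min\{a,b\}$, so that $\Lambda=(1\pm\theta)^k(1-\theta^2)^s$. Its coefficients are dominated in absolute value by those of $\Lambda^\sharp=(1+\theta)^k(1+\theta^2)^s$. The entries of each power of $M_z$ are dominated by those of the same power of $M_{|z|}$. Therefore
$$|\pi_z(\Lambda)|\le\pi_{|z|}(\Lambda^\sharp)\le(1+\rho^2)^s\,\frac{(1+\rho)^k+(1-\rho)^k}2=\Big(\frac{1+\rho^2}{1-\rho^2}\Big)^s\frac{\Lambda(\rho)+\Lambda(-\rho)}2.$$
The second inequality uses convexity of $(1+\theta)^k$ and the zero mean of $\pi_{|z|}$. The last prefactor is at most $e^{3\rho^2s}\le e^{14\epsilon^2R^2n}$. Take $\tilde\pi_z$ uniform on $\pm\rho$.

**Step 2: fairness bounds the averaged allocation.** Define
$$f_i(\theta)=\frac{\mathbb E_\theta\,n_T(i)-vT}{\lambda T}.$$
By assumption $f(\theta)$ is a probability vector, and $Reg_T=\lambda T\sum_i\Delta_if_i(\theta)$. In particular, $\mathbb E_\theta\,n_T(1)\le(v+\lambda)T$ on every Bernoulli instance.

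Let $\mathbb E_\circ$ refer to $\theta=(\epsilon/2,0,\dots,0)$, and let $\Lambda_j$ be the likelihood ratio of the rewards observed from arm $j$. Define the polynomial
$$F(z)=\frac1{\lambda T}\Big(\mathbb E_\circ\Big[n_T(1)\prod_{j\ge2}\pi_z(\Lambda_j)\Big]-vT\Big).$$
For real $|z|\le R$, a change of measure shows that $F(z)$ is the average of $f_1$ when $\theta_1=\epsilon/2$ and the other coordinates are drawn independently from $\pi_z$. Thus $0\le F\le1$ on $[-R,R]$.

For complex $|z|\le R$, apply property 3 to each arm $j\ge2$. Their pull counts sum to at most $T$, so the exponential factors multiply to at most $e^{14L}$. What remains is the expected number of pulls of arm 1 under a genuine prior, which is at most $(v+\lambda)T$. Hence
$$|F(z)|\le e^{14L}(1+2v/\lambda)\le e^{16L}.$$

**Step 3: $F$ varies slowly.** The Taylor coefficients of $\Phi(\zeta)=F(R\zeta)$ have modulus at most $e^{16L}$. Truncate at degree $d=\lceil32L\rceil$. The tail is bounded by one on $|\zeta|\le1/2$, so its derivative is at most $4$ on $|\zeta|\le1/4$.

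The truncated polynomial is bounded by $2$ on $[-1/2,1/2]$. Bernstein's inequality bounds its derivative by $2d/\sqrt{1/4-\zeta^2}\le5d$ on $[-1/4,1/4]$. So $|\Phi'|\le170L$ on that interval. With $z_0=K^{-1/2}=R/(2000L)$,
$$|F(z_0)-F(0)|\le0.085.\tag{5}$$

**Step 4: small regret forces faster variation.** Suppose that $Reg_T\le\lambda T\epsilon/400$ on every Bernoulli instance. At $z=0$, arm 1 is best by $\epsilon/4$, so $F(0)\ge0.99$.

Whenever some $\theta_j\ge\epsilon$, we have $\Delta_1\ge\epsilon/4$, and hence $f_1\le0.01$. By property 2,
$$F(z_0)\le0.01+\Big(1-\frac1{4K}\Big)^{K-1}\le0.01+e^{-1/8}<0.9.$$
This contradicts (5). So some instance has regret greater than $\lambda T\epsilon/400=c\lambda\sqrt{KT/L}$. ∎

### A.6 Proof of Theorem 4

**Step 1: reserved and free pulls.** In the strict case, call the first $\lfloor vT\rfloor$ pulls of each arm *reserved*. In the conditional case, let $p_t$ be the pulling distribution given the history. Implement it by making a reserved uniform pull with probability $Kv$, and otherwise drawing from $(p_t-v)/\lambda$.

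Let $x_j$ count the unreserved pulls of arm $j$, and let $X=\sum_jx_j$. Either $X\in[\lambda T,\lambda T+K]$, or $X$ is binomial with parameters $T$ and $\lambda$. In both cases
$$\mathbb E\,n_T(j)\le vT+\mathbb E\,x_j,\qquad\mathbb E|X-\lambda T|\le\lambda T/100.$$
The events $\mathcal A_j=\{x_j>X/2\}$ are disjoint.

**Step 2: changing the two kinds of pulls separately.** Put $\theta^2=\gamma HK/T$, where $0<\gamma\le1/2$ is a constant chosen below. Since $H\le1/\lambda$, we have $\theta^2\le1/2$. Under $P_0$, all rewards are fair coins. Under $P_j$, arm $j$ has mean $(1+\theta)/2$. Under $Q_j$, only its unreserved pulls have that mean.

The second moment of $dP_j/dQ_j$ under $Q_j$ is $(1+\theta^2)^{\lfloor vT\rfloor}$ in the strict case and $(1+v\theta^2)^T$ in the conditional case. Both are at most $e^{\gamma H}$. Also $\mathrm{KL}(P_0\|Q_j)\le\theta^2\mathbb E_0x_j$. By Cauchy–Schwarz and the inequality $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$,
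$$P_j(\mathcal A_j)\le e^{\gamma H/2}\sqrt{Q_j(\mathcal A_j)}\le e^{\gamma H/2}\Big(\sqrt{P_0(\mathcal A_j)}+\sqrt{\theta^2\mathbb E_0x_j}\Big).$$
Averaging over $j$ and using $\mathbb E_0X\le2\lambda T$ gives
$$\frac1K\sum_jP_j(\mathcal A_j)\le\frac{(eK)^{\gamma/2}}{\sqrt K}+(e/\lambda)^{\gamma/2}\sqrt{2\gamma\lambda\ln(e/\lambda)}.$$
For a small absolute $\gamma$, this is at most $3/4$ for all $K\ge2$ and $0<\lambda\le1$.

**Step 3: the regret.** Choose $j$ with $P_j(\mathcal A_j)\le3/4$. Since $x_j\le X(1+\mathbf 1_{\mathcal A_j})/2$, we get $\mathbb E_jx_j\le(7/8+1/100)\lambda T$. On this instance,
$$Reg_T=\frac\theta2\big((v+\lambda)T-\mathbb E_jn_T(j)\big)\ge\frac{\theta\lambda T}{20}=c\lambda\sqrt{KTH}.\qquad∎$$
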